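# Positive definite band preconditioners for the matrix-free truncated Newton method: an exact criterion for weighted sums of squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lukšan and Vlček proved that a tridiagonal preconditioner computed from two gradient differences is positive definite for certain pentadiagonal and Toeplitz Hessian matrices. We study this preconditioner, and its band version computed from $k$ differences, for Hessian matrices $\sum_l\omega_lu_lu_l^T$ of arbitrary bandwidth. We give a necessary and sufficient condition on the vectors $u_l$ for positive definiteness under all positive weights $\omega_l$. It implies the three known pentadiagonal theorems and covers new classes of dense matrices. For coercive one-dimensional variational problems of order $r\ge k$ with bounded coefficients and a small mesh size, $k$ fixed differences give a condition number within a constant factor of the best possible for that bandwidth.

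**Keywords:** unconstrained optimization, truncated Newton method, numerical differentiation, band preconditioner, positive definiteness, condition number.

## 1 Introduction

Let $F:R^n\to R$ be a twice continuously differentiable function of many variables, with gradient $g(x)$ and Hessian matrix $G=G(x)$. The matrix-free truncated Newton method [6] minimizes $F$ by applying conjugate gradients to the Newton equation, with each product $Gv$ replaced by

$$\frac{g(x+\varepsilon v)-g(x)}{\varepsilon}. \tag{1}$$

The elements of $G$ are unavailable, so a preconditioner has to be built from gradients. It also has to be positive definite.

Lukšan and Vlček [10] use the symmetric tridiagonal matrix $T$ that agrees with $G$ on the vectors $[\delta_1,0,\delta_3,0,\dots]^T$ and $[0,\delta_2,0,\delta_4,\dots]^T$. They show that $T$ can be indefinite when $G$ is positive definite, and they give four sufficient conditions for $T$ to be positive definite. Three of these require $G$ to be pentadiagonal: Theorem 3 assumes diagonal dominance, Theorem 4 compares $G$ with the square of a special tridiagonal matrix, and Theorem 6 assumes nonnegative outer diagonals and a dominant tridiagonal part. Their Theorem 5 concerns diagonally dominant Toeplitz matrices of odd order.

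Related constructions have appeared in several settings:

- Recovery of a symmetric band matrix by substitution goes back to Powell and Toint [12]. Its use for preconditioning the truncated Newton method is studied in [9].
- In domain decomposition, the technique is called probing. Chan and Mathew [4] show that a nonsymmetric tridiagonal probe, which needs three products, inherits diagonal dominance. They also estimate condition numbers for a model interface problem.
- Matching on two or more test vectors is used in incomplete factorizations of Stieltjes matrices by Axelsson and Polman [2] and by Il'in and Laevsky [7].
- The row sums of a symmetric nonnegative matrix form a diagonal majorant of it. Band majorants built from known elements are studied in [13], and iteratively computed majorants in [11].

In this paper, we remove the restriction on the bandwidth of $G$ and allow preconditioners with $2k-1$ diagonals. The main result, Theorem 1, concerns matrices

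$$G(\omega)=\sum_{l=1}^m\omega_lu_lu_l^T. \tag{2}$$

These include weighted Gauss–Newton matrices and the Hessian matrices of functions $\sum_l f_l(u_l^Tx)$. The theorem determines exactly which vectors $u_l$ give a positive definite preconditioner for all positive weights. Section 2 turns this condition into an explicit test, verifies it for several classes of vectors and matrices, and recovers Theorems 3, 4 and 6 of [10]. Theorem 5 of [10] is not contained in our results, although we obtain other Toeplitz classes, of both odd and even order.

Section 3 compares the preconditioner with all preconditioners of the same bandwidth. It is optimal up to a constant factor for a class of variational problems. For the boundary value problem of [10] with a nonnegative slope, the factor is at most 10.

We write $A\succeq B$ if $A-B$ is positive semidefinite, and $e_i$ for the coordinate vectors. Diagonal dominance always means strict dominance with a positive diagonal.

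## 2 Positive definiteness of preconditioners obtained by numerical differentiation

Fix $2\le k<n$ and put $N=n-k+1$. Let $\mathcal B$ be the space of symmetric matrices $C$ with $C_{ij}=0$ for $|i-j|\ge k$. The sets $W_i=\{i,\dots,i+k-1\}$, $1\le i\le N$, are called *windows*.

The directions of differentiation are the columns of a matrix $V\in R^{n\times k}$. We assume throughout that the rows of $V$ in every window form a nonsingular matrix. Two choices will be used.

**(P)** $V_{jp}=\delta_j>0$ if $j\equiv p\pmod k$, and $V_{jp}=0$ otherwise. We speak of *equal differences* if all $\delta_j$ coincide.

**(Q)** The columns of $V$ span the sequences $1,j,\dots,j^{k-2},(-1)^j$.

With $\Delta z_j=z_{j+1}-z_j$, the span in (Q) is the solution space of the recurrence

$$\Delta^{k-1}z_j+\Delta^{k-1}z_{j+1}=0. \tag{3}$$

A solution is determined by any $k$ consecutive values, so (Q) satisfies our assumption. For $k=2$, (P) is the choice of [10], and with equal differences it has the same span as (Q).

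The following lemma is essentially known, compare [7], [12].

**Lemma 1** *For every symmetric $G$, exactly one matrix $T=\mathcal T(G)\in\mathcal B$ satisfies $TV=GV$.*

**Proof** Suppose that $C\in\mathcal B$ is nonzero and $CV=0$. By symmetry, the first nonzero row of $C$ vanishes to the left of the diagonal, so it is supported in a window. This contradicts the assumption on $V$. Hence $\mathcal B$ intersects the space of symmetric $X$ with $XV=0$ only in zero. That space has dimension $(n-k)(n-k+1)/2$, which is the codimension of $\mathcal B$. The two spaces are therefore complementary. □

The map $\mathcal T$ is linear, fixes $\mathcal B$, and depends only on the span of $V$.

**Remark 1** The matrix $T$ is computed from $GV$ row by row. In row $i$, the elements to the left of $W_{\min(i,N)}$ are known by symmetry, and those in this window solve a nonsingular system of order $k$. We retain the ones on and above the diagonal. Using (1) in place of $GV$ gives a matrix $T(\varepsilon)$ that tends to $T$ as $\varepsilon\to0$. Thus, whenever $T$ is positive definite, so is $T(\varepsilon)$ for small $\varepsilon$. For $k=2$ and (P), these are the matrices $T(0)$ and $T(\varepsilon)$ of [10].

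For $u\in R^n$, let $d_i(u)$ be the unique vector supported in $W_i$ such that

$$V^Td_i(u)=V^Tu.$$

We call $u$ *admissible* if it is a convex combination of $d_1(u),\dots,d_N(u)$, and *invisible* if $V^Tu=0$. Every vector supported in a window is admissible.

**Theorem 1** *Let $u_1,\dots,u_m\in R^n$ be arbitrary, and let $G(\omega)$ be given by (2).*

*(i) The matrix $\mathcal T(G(\omega))$ is positive semidefinite for all positive weights if and only if every $u_l$ is admissible or invisible.*

*(ii) Suppose that this condition holds, and write each admissible $u_l$ as a convex combination $\sum_ic_{li}d_i(u_l)$. For any positive weights, $\mathcal T(G(\omega))$ is positive definite if and only if the vectors $d_i(u_l)$ with $c_{li}>0$ span $R^n$.*

*(iii) If every $u_l$ is admissible, the weights are nonnegative, and $G=B+G(\omega)$ with any $B\in\mathcal B$, then $\mathcal T(G)\succeq G$.*

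*In particular, if the $u_l$ span $R^n$ and none is invisible, then $\mathcal T(G(\omega))$ is positive definite for all positive weights if and only if every $u_l$ is admissible.*

**Proof** Consider first one vector $u$, and write $w=V^Tu$ and $d_i=d_i(u)$.

(a) If $w=0$, then $uu^TV=0$, so $\mathcal T(uu^T)=0$.

(b) Let $u=\sum_ic_id_i$ be a convex combination. The matrix $\sum_ic_id_id_i^T$ belongs to $\mathcal B$, and its product with $V$ is $\sum_ic_id_iw^T=uu^TV$. By Lemma 1,

$$\mathcal T(uu^T)=\sum_ic_id_id_i^T=uu^T+\sum_ic_i(d_i-u)(d_i-u)^T. \tag{4}$$

(c) Conversely, let $w\ne0$ and $T=\mathcal T(uu^T)\succeq0$. We apply Cholesky elimination to $T$. A zero pivot has a zero row and is skipped. A positive pivot removes a term $f_jf_j^T$ with $f_j$ supported in a window $W_{i(j)}$, and leaves a positive semidefinite matrix in $\mathcal B$. Hence $T=\sum_jf_jf_j^T$, and

$$\sum_j(V^Tf_j)(V^Tf_j)^T=V^TTV=ww^T.$$

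Every vector orthogonal to $w$ is therefore orthogonal to each $V^Tf_j$. It follows that $V^Tf_j=\lambda_jw$ with $\sum_j\lambda_j^2=1$, and so $f_j=\lambda_jd_{i(j)}$. Now

$$uw^T=TV=\Big(\sum_j\lambda_j^2d_{i(j)}\Big)w^T.$$

Since $w\neq0$, the vector $u$ is admissible.

(d) By linearity, (a) and (b) give the sufficiency in (i), as well as (ii) and (iii). If some $u_l$ is neither admissible nor invisible, (c) gives a vector $z$ with $z^T\mathcal T(u_lu_l^T)z<0$. Then $z^T\mathcal T(G(\omega))z<0$ when $\omega_l$ is large and the other weights equal one. This proves the necessity in (i). The last assertion follows from (i) and (iii). □

Step (b) is a band form of the convexity argument used for separable majorants by De Pierro [5]. Step (c) shows that, for a vector that is not invisible, positivity can arise in no other way.

**Remark 2** If $T=\mathcal T(G)\succeq G$, then $T$ is the unique minimizer of $\operatorname{tr}(V^TCV)$ among all $C\in\mathcal B$ with $C\succeq G$. Indeed,

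$$\operatorname{tr}V^T(C-T)V=\operatorname{tr}V^T(C-G)V\ge0,$$

and equality forces $CV=GV$. For (P) with equal differences, this says that $T$ is the band majorant of $G$ with the least trace.

For (P), admissibility can be checked in $O(n)$ operations. All congruences below are modulo $k$.

**Theorem 2** *Let $V$ be given by (P). For $u\in R^n$, put*

$$t_i=\sum_{j\equiv i}\delta_ju_j,\qquad a_i=\sum_{j\equiv i,\ j\le i}\delta_ju_j .$$

*Then $u$ is invisible if and only if all $t_i$ vanish. It is admissible if and only if there are numbers $0\le\tau_1\le\dots\le\tau_{n-k}\le1$ such that $a_i=\tau_it_i$ for $1\le i\le n-k$.*

**Proof** The components of $V^Tu$ are $t_1,\dots,t_k$, which proves the first claim.

Convex weights $c_1,\dots,c_N$ correspond bijectively to the stated sequences through $\tau_i=c_1+\dots+c_i$. Set $\tau_i=0$ for $i\le0$ and $\tau_i=1$ for $i\ge N$. Component $j$ of $d_i(u)$ equals $t_j/\delta_j$ if $j-k<i\le j$, and zero otherwise. Thus $u=\sum_ic_id_i(u)$ is equivalent to

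$$\delta_ju_j=t_j(\tau_j-\tau_{j-k}),\qquad 1\le j\le n.$$

Summing along each residue class gives the equivalent equations $a_j=\tau_jt_j$. For $j\ge N$, these hold automatically. □

**Example 1** Let $k=2$, with equal differences. The third difference is admissible, since

$$[1,-3,3,-1]=\tfrac14[4,-4,0,0]+\tfrac12[0,-4,4,0]+\tfrac14[0,0,4,-4].$$

The vector $[2,1,1,2]^T$ is not admissible, since $\tau_1=2/3$ and $\tau_2=1/3$. Positivity of the components is therefore insufficient.

The next theorem gives admissible vectors with arbitrarily long support.

**Theorem 3** *Let $V$ be given by (P) with equal differences, and let the nonzero components of $u$ be exactly $u_p,\dots,u_q$. Then $u$ is admissible in each of the following cases.*

*(i) The sign of $u_j$, $p\le j\le q$, depends only on $j$ modulo $k$, and the ratios $\rho_j=|u_{j+1}/u_j|$ satisfy $\rho_j\ge\rho_{j+k}$ for $p\le j<q-k$. This includes all positive log-concave sequences.*

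*(ii) The number $k$ is even, and the zeros of $\sum_{j=p}^qu_j\zeta^{j-p}$ all lie in the open left half-plane or all lie in the open right half-plane.*

*(iii) We have $k=2$, and $u^Tz$ is the divided difference of $z_p,\dots,z_q$ at arbitrary increasing nodes.*

**Proof** We may take $\delta_j=1$. We may also assume $q-p\ge k$, since otherwise $u$ is supported in a window.

(a) In case (i), all $t_i$ are nonzero. The quotients $\tau_i=a_i/t_i$ lie in $[0,1]$ and do not change when each $u_j$ is replaced by $|u_j|$. So let $u\ge0$, extended by zeros to all integer indices. Then

$$t_it_{i+1}(\tau_{i+1}-\tau_i)=a_{i+1}(t_i-a_i)-a_i(t_{i+1}-a_{i+1})
=\sum_{\substack{j\le i<l\\ j\equiv l\equiv i}}(u_{j+1}u_l-u_ju_{l+1}).$$

A term with $u_ju_{l+1}=0$ is nonnegative. Every other term has $p\le j<l<q$ and equals $u_ju_l(\rho_j-\rho_l)\ge0$. Thus Theorem 2 applies.

(b) In case (ii), replacing $\zeta$ by $-\zeta$ if necessary gives a real polynomial with all zeros in the open left half-plane. Its coefficients have one sign, so the signs of the $u_j$ are constant or alternate. By the theorem of Asner and Kemperman [1], [8], all minors of the Hurwitz matrix of such a polynomial, normalized to have positive coefficients, are nonnegative. The minors of order two give

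$$|u_ju_{j+1}|\ge|u_{j-1}u_{j+2}|,\qquad p<j<q-1.$$

This is the inequality $\rho_{j-1}\ge\rho_{j+1}$. Since $k$ is even, (i) applies.

(c) In case (iii), the recursion for divided differences gives, by induction on $q-p$,

$$u=\sum_{l=p}^{q-1}\sigma_lf_l,\qquad f_l=(-1)^{q-1-l}(e_{l+1}-e_l),\qquad\sigma_l>0.$$

The vector $V^Tf_l$ does not depend on $l$. With $\sigma=\sum_l\sigma_l$, we therefore have $d_l(u)=\sigma f_l$, and $u$ is the convex combination of these vectors with weights $\sigma_l/\sigma$. □

**Example 2** Let $F(x)=\sum_lf_l(u_l^Tx)$, where the $f_l$ are convex and twice continuously differentiable. Let some $u_l$ be rows of a convolution matrix with a Gaussian, exponential or box kernel. Let the others be divided differences of consecutive variables, of any orders and on any mesh. The Hessian matrix may be dense and need not be diagonally dominant. Nevertheless, by Theorems 1 and 3, the tridiagonal matrix of [10] with equal differences satisfies $T\succeq G(x)$ at every point. It is positive definite wherever $G(x)$ is.

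Conditions can also be stated directly in terms of the elements of $G$. We use a decomposition into intervals, as in the classical proof of Pólya's criterion for convex sequences.

**Theorem 4** *Let $V$ be given by (P), with arbitrary $\delta_j>0$, and let $G$ be symmetric. Put $\hat G_{ij}=\delta_i\delta_jG_{ij}$, with $\hat G_{ij}=0$ if $i=0$ or $j=n+1$, and*

$$m_{ij}=\hat G_{ij}-\hat G_{i-1,j}-\hat G_{i,j+1}+\hat G_{i-1,j+1},\qquad 1\le i\le j\le n.$$

*(i) If $m_{ij}\ge0$ whenever $j-i\ge k$, then $\mathcal T(G)\succeq G$.*

*(ii) If $m_{ij}\le0$ whenever $j>i$, and $\hat G$ has positive row sums, then $\mathcal T(G)$ is positive definite.*

**Proof** Let $u^{ij}$ have the components $1/\delta_l$ for $i\le l\le j$, and zeros elsewhere. The test of Theorem 2 involves only the products $\delta_lu_l$, so $u^{ij}$ is admissible by Theorem 3(i). For $a\le b$, the sum of the $m_{ij}$ over $i\le a$ and $j\ge b$ telescopes to $\hat G_{ab}$. Hence

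$$G=\sum_{i\le j}m_{ij}u^{ij}(u^{ij})^T.$$

The terms with $j-i<k$ belong to $\mathcal B$, so Theorem 1(iii) proves (i).

The vectors $d_l(u^{ij})$ have nonnegative components. In case (ii), formula (4) therefore shows that $T=\mathcal T(G)$ has nonpositive off-diagonal elements. The sum of the columns of $V$ is $[\delta_1,\dots,\delta_n]^T$, so the matrix $[\delta_i\delta_jT_{ij}]$ has the same row sums as $\hat G$. It is thus diagonally dominant, and $T$ is positive definite. □

**Example 3** Let $G_{ij}=\gamma_{|i-j|}$ be a positive definite Toeplitz matrix of any order, and use (P) with equal differences. If $\gamma_k,\dots,\gamma_{n-1}$ is nonnegative, nonincreasing and convex, then $\mathcal T(G)$ is positive definite by (i). By (ii), the same conclusion holds if $G$ is diagonally dominant and $-\gamma_1,\dots,-\gamma_{n-1}$ has these three properties.

We can now identify all sparsity patterns for which diagonal dominance suffices. Theorem 3 of [10] is the case of $k=2$ and the pentadiagonal pattern.

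**Theorem 5** *Let $V$ be given by (P) with equal differences, and let $\mathcal E$ be a set of pairs $(i,j)$ with $i<j$. The following are equivalent.*

*(i) $\mathcal T(G)$ is positive definite for every symmetric diagonally dominant $G$ whose nonzero elements above the diagonal lie in $\mathcal E$.*

*(ii) Every $(i,j)\in\mathcal E$ satisfies $j-i<k$ or $j\equiv i$.*

*When they hold, these matrices $\mathcal T(G)$ are also diagonally dominant.*

**Proof** (a) If $j\equiv i$, then $e_i-e_j$ is invisible. Adding $G_{ij}(e_i-e_j)(e_i-e_j)^T$ to $G$ removes the elements $G_{ij}$ and $G_{ji}$, preserves diagonal dominance, and leaves $GV$ unchanged. Under (ii), doing this for all pairs outside the band produces $\mathcal T(G)$.

(b) Let $(i,j)\in\mathcal E$ with $j-i>k$ and $j\not\equiv i$. The vector $u=e_i+e_j$ is not invisible. It is not admissible either, since Theorem 2 would require $\tau_i=1$ and $\tau_{j-k}=0$, although $i<j-k$. The matrix $G=I+\omega uu^T$ is diagonally dominant for all $\omega>0$. By Theorem 1(i), $\mathcal T(G)=I+\omega\mathcal T(uu^T)$ has a negative eigenvalue for large $\omega$. □

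**Remark 3** The other two pentadiagonal theorems of [10] also follow from Theorem 1. Let $k=2$.

(a) Take equal differences, and let $J$ be tridiagonal with diagonal elements $\psi_i$ and off-diagonal elements $-1$. Its first and last rows lie in windows. The others are admissible because

$$[-1,\psi_i,-1]=\tfrac12[-2,\psi_i,0]+\tfrac12[0,\psi_i,-2].$$

In Theorem 1(ii), each window $W_i$ thus carries two vectors. Their determinant is $\psi_i\psi_{i+1}-2$ for $i=1,n-1$, and $\psi_i\psi_{i+1}-4$ for $2\le i\le n-2$. If a vector orthogonal to all of them has one zero component, it vanishes entirely. Hence $\mathcal T(J^2)$ is positive definite if one determinant is nonzero. If all determinants vanish, its rank is at most $n-1$.

The inequalities allowed in [10, Theorem 4] only increase the diagonal of $\mathcal T(J^2)$ and decrease the moduli of its off-diagonal elements. For a symmetric tridiagonal matrix, this cannot decrease the least eigenvalue. That theorem follows, with its printed range $2\le i\le n-1$ read as $2\le i\le n-2$, as in its original proof.

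(b) For arbitrary differences, put $u_\pm=e_i/\delta_i\pm e_{i+2}/\delta_{i+2}$. Then $u_+$ is admissible, $u_-$ is invisible, and $e_ie_{i+2}^T+e_{i+2}e_i^T$ is a positive multiple of $u_+u_+^T-u_-u_-^T$. If $G$ is pentadiagonal with all $G_{i,i+2}\ge0$ and has tridiagonal part $B$, it follows that $\mathcal T(G)\succeq B$. This gives [10, Theorem 6].

For such $G$, our Theorem 4(i) also gives $\mathcal T(G)\succeq G$. In the nonlinear problem of [10, Example 2 and Remark 2], one has $G_{i,i+2}=1$. The preconditioner is therefore positive definite at every point where the Hessian matrix is, regardless of the residuals.

## 3 Efficiency estimates and implementation notes

For positive definite $C$ and $G$, let $\kappa(C^{-1}G)$ be the ratio of the extreme eigenvalues of $C^{-1}G$. Let $\kappa^*(G)$ be its infimum over all positive definite $C\in\mathcal B$. The competitors $C$ may depend on all elements of $G$.

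Our lower bounds on $\kappa^*(G)$ use the following observation. For $\varphi\in R^n$ and $0\le\theta\le\pi$, put $z_j(\theta)=\varphi_je^{\mathrm ij\theta}$ and $s=\sin^2(\theta/2)$. For $C\in\mathcal B$,

$$P(s)=z(\theta)^*Cz(\theta)=\sum_{j,l}C_{jl}\varphi_j\varphi_l\cos((j-l)\theta)$$

is a polynomial in $s$ of degree at most $k-1$. If $C$ is positive definite, scale it so that $G\preceq C\preceq\kappa G$, where $\kappa=\kappa(C^{-1}G)$. Then

$$z(\theta)^*Gz(\theta)\le P(s)\le\kappa\,z(\theta)^*Gz(\theta). \tag{5}$$

This adapts the familiar principle that a band Toeplitz preconditioner should match the zeros of the generating function, see [3].

Consider a discretized variational problem of order $r$ with mesh size $h$,

$$F(x)=\sum_{i=1}^{n-r}L_i\big(x_i,\Delta x_i/h,\dots,\Delta^rx_i/h^r\big)+\text{boundary terms}.$$

After multiplication by $h^{2r}$, its Hessian matrix has the form

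$$G=B_1+B_2+\sum_{i=1}^{n-r}D_i^TH_iD_i,\qquad D_iz=[h^rz_i,\ h^{r-1}\Delta z_i,\ \dots,\ \Delta^rz_i]^T. \tag{6}$$

We make two assumptions.

**(A1)** Each $H_i$ is symmetric, $\|H_i\|\le M$, and its last diagonal element satisfies $\eta_i\ge\mu>0$.

**(A2)** The symmetric matrices $B_1$ and $B_2$ are supported on the first and the last $r+1$ indices, respectively. They satisfy $\|B_j\|\le M$ and $\mathcal T(B_j)\succeq B_j$.

The inequality $\eta_i\ge\mu$ is the strict Legendre condition. The $H_i$ may be indefinite and need not vary smoothly with $i$. The last inequality in (A2) holds if $B_j\in\mathcal B$, or more generally if $B_j$ has the form in Theorem 1(iii).

**Theorem 6** *Let $r\ge k$, let $V$ be given by (Q), and let $G$ have the form (6) with (A1) and (A2). There is $h_0>0$, depending only on $r,k,M,\mu$, such that the following hold for $T=\mathcal T(G)$ whenever $1/(n+1)\le h\le h_0$.*

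*(i) $T\succeq G$. In particular, $T$ is positive definite if $G$ is.*

*(ii) Suppose also that $z^TGz\ge\nu\sum_i\|D_iz\|^2$ for all $z$, where $\nu>0$. Then*

$$K_1h^{-2(r-k+1)}\le\kappa^*(G)\le\kappa(T^{-1}G)\le K_2h^{-2(r-k+1)},$$

*where $K_1,K_2>0$ depend only on $r,k,M,\mu,\nu$.*

**Proof** Put $p=r-k+1$ and assume $h\le1$. Below, $K$ and the $O$-terms denote bounds depending only on $r,k,M,\mu$.

(a) We first work in dimension $r+1$. Define the $(r+1)\times p$ matrix $Z$ by

$$(Z^Tz)_l=\Delta^{k-1}z_l+\Delta^{k-1}z_{l+1},\qquad1\le l\le p.$$

By (3), the kernel of $Z^T$ is the span of $V$, and $Z$ has rank $p$. For symmetric $X$, the matrix $\mathcal T(X)-X$ annihilates this kernel. Hence

$$\mathcal T(X)-X=ZE(X)Z^T, \tag{7}$$

where $E$ is a fixed linear map into the symmetric matrices of order $p$.

Let $u^Tz=\Delta^rz_1$. Expanding $\Delta^r=\Delta^p\Delta^{k-1}$ gives

$$u=\sum_{l=0}^p2^{-p}\binom pl f_l,\qquad f_l^Tz=2^p(-1)^{p-l}\Delta^{k-1}z_{1+l}.$$

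Each $f_l$ annihilates polynomials of degree at most $k-2$, and its value on $z_j=(-1)^j$ is independent of $l$. Thus $f_l=d_{l+1}(u)$, and $u$ is admissible with all weights positive. By (4), the form $z^T(\mathcal T(uu^T)-uu^T)z$ is nonnegative. It vanishes only if all $f_l^Tz$ coincide, that is, only if $Z^Tz=0$. Therefore $E(uu^T)$ is positive definite.

(b) Return to dimension $n$. If a matrix is supported on $r+1$ consecutive indices, Lemma 1 shows that its image under $\mathcal T$ can be computed on those indices and padded with zeros. Since (3) is invariant under shifts, (7) applies to every term of (6) with the same $Z$ and $E$.

The block of $D_i^TH_iD_i$ equals $\eta_iuu^T+O(h)$. Its image under $E$ is $\eta_iE(uu^T)+O(h)$, which is bounded, and positive definite for small $h$. By (A2), the images of the two boundary blocks are bounded and positive semidefinite. Summation gives

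$$0\le z^T(T-G)z\le K\sum_{i=1}^{n-r}\sum_{l=0}^p(\Delta^{k-1}z_{i+l})^2. \tag{8}$$

This proves (i).

(c) For $0\le l\le p$,

$$|\Delta^{k-1}z_{i+l}|=\Big|\sum_{j=0}^l\binom lj\Delta^{k-1+j}z_i\Big|\le2^ph^{-p}\|D_iz\|.$$

Under the assumption of (ii), $G$ is positive definite, and (8) yields

$$G\preceq T\preceq(1+K\nu^{-1}h^{-2p})G.$$

This proves the upper bound.

(d) Fix a nonzero smooth real function $\phi$ supported in $[1/3,2/3]$, and use (5) with $\varphi_j=\phi(jh)$. Since $n+1\ge1/h$, for small $h$ the vector $z(\theta)$ vanishes on the first and last $r+1$ indices. Only $O(1/h)$ of the vectors $D_iz(\theta)$ are nonzero.

If $s\le h^2$, then $\theta\le\pi h$. In this case, $z(\theta)$ samples the function $\phi(t)e^{\mathrm it\theta/h}$ with step $h$. The derivatives of this function up to order $r$ are uniformly bounded, so $\|D_iz(\theta)\|\le Kh^r$. By (5),

$$0\le P(s)\le K\kappa h^{2r-1},\qquad0\le s\le h^2.$$

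All norms on polynomials of degree at most $k-1$ are equivalent. The coefficients of $\sigma\mapsto P(h^2\sigma)$ are therefore bounded by $K\kappa h^{2r-1}$. Taking $\sigma=h^{-2}$ gives

$$P(1)\le K\kappa h^{2p-1}. \tag{9}$$

For $\theta=\pi$, the last component of $D_iz(\pi)$ has modulus $2^r|\phi(ih)|+O(h)$, and the other components are $O(h)$. Hence, for small $h$,

$$P(1)\ge z(\pi)^TGz(\pi)\ge\mu4^r\sum_i\phi(ih)^2-O(1)\ge\frac1{Kh}.$$

Comparison with (9) gives $\kappa\ge K_1h^{-2p}$ for every positive definite $C\in\mathcal B$. □

For $k=2$, Theorem 6 concerns the unchanged preconditioner of [10] with equal differences. For diagonal $C$, the polynomial $P$ is constant, and part (d) gives a lower bound of order $h^{-2r}$. Under the assumptions of (ii), the first two gradient differences thus gain a factor of order $h^2$, and each further difference, up to $k=r$, gains another such factor.

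For the model problem of [10], the comparison with $\kappa^*(G)$ holds with explicit constants and on every uniform mesh. That problem is the least squares form of a discretized equation $y''=f(y)$. Its Hessian matrix is $J^2$, with $\psi_i=2+h^2f'(x_i)$, when $f$ is linear or the residuals vanish.

**Theorem 7** *Let $k=2$, and let $V$ be given by (P) with equal differences. Let $G=J^2$, where $J$ is tridiagonal with off-diagonal elements $-1$ and arbitrary diagonal elements $\psi_i\ge2$. Then $T=\mathcal T(G)$ is positive definite and*

$$\kappa(T^{-1}G)\le8\kappa^*(G)+2,\qquad\kappa(T^{-1}G)\le\sqrt{\kappa(G)}+2.$$

**Proof** (a) Extend vectors by $z_0=z_{n+1}=0$. Since $\psi_i\ge2$,

$$\sum_{j=1}^n(z_{j+1}-z_{j-1})^2\le4\sum_{j=0}^n(z_{j+1}-z_j)^2\le4z^TJz. \tag{10}$$

In particular, the least eigenvalue $\lambda$ of $J$ is positive. Since $G_{i,i+2}=1$ and $e_i-e_{i+2}$ is invisible,

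$$T=G+\sum_{i=1}^{n-2}(e_i-e_{i+2})(e_i-e_{i+2})^T.$$

Using (10) and $J\preceq J^2/\lambda$, we obtain

$$G\preceq T\preceq(1+4/\lambda)G. \tag{11}$$

If $\lambda\ge4$, both claims follow. So let $\lambda<4$.

(b) In (5), let $\varphi$ be a unit eigenvector of $J$ for $\lambda$. By (10), $2-2\sum_j\varphi_j\varphi_{j+1}\le\lambda$, and therefore

$$z(\pi)^TJz(\pi)=\lambda+4\sum_j\varphi_j\varphi_{j+1}\ge4-\lambda.$$

Thus $\sqrt{\kappa(G)}\ge4/\lambda-1$, which together with (11) proves the second claim. The Cauchy–Schwarz inequality also gives $z(\pi)^TGz(\pi)\ge(4-\lambda)^2$.

(c) Choose $\theta$ so that $s=\lambda/4$. Since $P$ has degree at most one,

$$P(s)=(1-s)P(0)+sP(1)\ge(1-s)\lambda^2+s(4-\lambda)^2=4\lambda-\lambda^2.$$

On the other hand,

$$e^{-\mathrm ij\theta}(Jz(\theta))_j=\lambda\varphi_j+2s(\varphi_{j+1}+\varphi_{j-1})-\mathrm i\sin\theta\,(\varphi_{j+1}-\varphi_{j-1}).$$

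The real part of this vector has norm at most $\lambda+4s=2\lambda$. By (10) and $\sin^2\theta\le4s$, the imaginary part has squared norm at most $16s\lambda=4\lambda^2$. Hence $z(\theta)^*Gz(\theta)\le8\lambda^2$.

Now (5) gives $4\lambda-\lambda^2\le8\kappa\lambda^2$, that is, $1+4/\lambda\le8\kappa+2$. Taking the infimum over $C$ and using (11) proves the first claim. □

**Remark 4** For $k=2$ and $\delta_j=\delta$, the error of numerical differentiation has a simple bound. Let $G(x)$ have the Lipschitz constant $\overline L$. The Euclidean norms of the errors in the two quotients (1) add up to at most $\varepsilon\overline Ln\delta^2/2$. By the substitution in Remark 1, every absolute row sum of $T(\varepsilon)-T$ is at most $2/\delta$ times the sum of the $1$-norms of these errors. Therefore

$$\|T(\varepsilon)-T\|\le\varepsilon\overline L\delta n^{3/2}.$$

If $G$ is positive definite, $T\succeq G$, and this bound is at most $\lambda_{\min}(G)/2$, then $T/2\preceq T(\varepsilon)\preceq3T/2$. The condition number then grows by a factor of at most three.

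The vectors $u_l$ and the matrices $H_i$ enter only the analysis. The preconditioner itself needs $k$ additional gradients and, for fixed $k$, $O(n)$ operations. All statements assume exact arithmetic, and no numerical experiments are reported. For (Q) with $k\ge3$, the substitution may amplify rounding errors considerably, and we have not analysed this effect.
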